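# The Price of Monotone Choice in Multi-Objective Submodular Function Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

When several submodular objectives are combined with weights, raising the weight of an objective should not make the chosen solution worse in that objective. Choosing the best member of a precomputed regret-minimizing family guarantees this, but accurate families have size exponential in the number $d$ of objectives. We prove that this cost is unavoidable, even for algorithms that see the weights first. Under a cardinality constraint, where the greedy algorithm has ratio $1-1/e>0.632$, every deterministic weight-monotone algorithm with ratio $0.63$ makes $2^{\Omega(d)}$ value queries, and $2^{O(d)}$ greedy runs suffice. The bound extends to distributions over such algorithms. For succinctly described objectives, polynomial time is impossible unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Even monotonicity in expectation rules out the ratio $1-1/e$ with polynomially many queries. These results separate truthful from unrestricted approximation in a standard single-parameter welfare maximization problem.

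## Introduction

Summarization, sensor placement, and advertising all lead to selecting a small set that scores well on several submodular criteria $f_1,\dots,f_d$. Soma and Yoshida (2017) modeled a preference as a weighted sum $f_{\boldsymbol a}=\sum_i a(i)f_i$. They proposed computing one family of solutions in advance, from which the best member is taken once $\boldsymbol a$ is known.

If $\boldsymbol a$ can be stated, such a family may seem unnecessary, since one can run the greedy algorithm on $f_{\boldsymbol a}$. However, the family gives an additional guarantee: increasing $a(i)$ never decreases the value of $f_i$ at the chosen solution. We call this property *weight monotonicity*. A user who tunes the weights by hand relies on it. Can it be obtained without precomputing an exponentially large family?

This is also a question in mechanism design. Suppose that agent $i$ values a common outcome $X$ at $a(i)f_i(X)$, where $f_i$ is public and the number $a(i)$ is private. An algorithm can be made truthful by payments exactly when it is weight-monotone (Myerson 1981; Archer and Tardos 2001). For many such *single-parameter* problems, monotone algorithms match the best unrestricted ones (Lehmann, O'Callaghan, and Shoham 2002; Briest, Krysta, and Vöcking 2005). Whether some natural single-parameter problem exhibits a gap is a long-standing question; see Roughgarden (2013).

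### Our contributions

We show that maximizing a weighted sum of nondecreasing submodular functions under a cardinality constraint exhibits such a gap. To our knowledge, this is the first separation for a standard single-parameter welfare maximization problem.

- Any deterministic weight-monotone algorithm, or distribution over such algorithms, needs $2^{\Omega(d)}$ value queries to achieve ratio $0.63$ (Theorem 5). A precomputed family achieves $1-1/e-\epsilon$ with $(O(1/\epsilon))^d$ greedy runs (Theorem 4). Hence, for every fixed ratio in $[0.63,\,1-1/e)$, precomputation is optimal up to the constant in the exponent.
- The separation does not depend on oracles. It holds for polynomial-time algorithms on succinctly described objectives, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 10).
- A randomized algorithm that is monotone only in expectation needs $2^{\Omega(d/\log d)}$ queries to achieve $1-1/e-10^{-4}/d$ (Theorem 11). Thus no efficient truthful-in-expectation mechanism in the oracle model matches the greedy guarantee.

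All three lower bounds use only the weights $0$ and $1$.

### Related Work

Regret-minimizing families for more than two submodular objectives were analyzed by Feng and Qian (2021) and Wang, Zheng, and Meng (2023). Lower bounds on the size of such families do not constrain an algorithm that reads $\boldsymbol a$ first.

Polynomial gaps between truthful and unrestricted submodular maximization are known when the entire function is private (Papadimitriou, Schapira, and Singer 2008; Dobzinski 2011; Dughmi and Vondrák 2011). Those proofs let an agent report a different function, which is impossible here. For public functions with private multipliers, Goel, Karande, and Wang (2010) and Huang, Wang, and Zhou (2011) gave positive results in symmetric settings.

Two works are closest to ours. Chawla, Immorlica, and Lucier (2012) ruled out a general black-box conversion of algorithms into monotone ones, using an adversarially constructed algorithm and feasibility constraint. We borrow their idea of moving from weights that reveal a hidden solution to weights that do not. Babaioff, Dobzinski, and Ron (2023) proved a computational gap in a single-crossing domain, for a specially constructed objective other than welfare.

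We hide sets from value queries in the manner of Nemhauser and Wolsey (1978) and Vondrák (2013). Replacing oracles by list decoding is due to Dobzinski and Vondrák (2012), and the dominating-set argument in Theorem 10 follows Ko (1983). The new ingredient is a family of objectives that differ visibly but share exactly one hidden upper level set.

## Preliminaries

We write $[k]=\{1,\dots,k\}$, $t_+=\max\{t,0\}$, and $f(e\mid X)=f(X\cup\{e\})-f(X)$. The objectives $f_1,\dots,f_d:2^E\to\mathbb R_+$ are nondecreasing and submodular, with $f_i(\emptyset)=0$. Let $n=|E|$ and $\boldsymbol f=(f_1,\dots,f_d)$. A set is *feasible* if its size is at most $r$, and $\mathrm{OPT}(\boldsymbol a)$ is the maximum of $f_{\boldsymbol a}$ over feasible sets. The greedy solution $G(\boldsymbol a)$ has value at least $(1-1/e)\mathrm{OPT}(\boldsymbol a)$ (Nemhauser, Wolsey, and Fisher 1978).

### Monotone selection rules

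A *rule* $\mathcal A$ receives $r$ and $\boldsymbol a\in\mathbb R_+^d$ and returns a feasible set $\mathcal A(\boldsymbol a)$. It may query any $f_i$ on any subset of $E$, even when $a(i)=0$. It has *ratio* $\alpha$ if $\mathbf E[f_{\boldsymbol a}(\mathcal A(\boldsymbol a))]\ge\alpha\,\mathrm{OPT}(\boldsymbol a)$ on every input, that is, if its regret ratio is at most $1-\alpha$.

**Definition 1** (Weight monotonicity). A deterministic rule is *monotone* if
$$f_i(\mathcal A(\boldsymbol a+t\boldsymbol e_i))\ge f_i(\mathcal A(\boldsymbol a))$$
for every instance and all $\boldsymbol a$, $i$, and $t>0$. A randomized rule is *universally monotone* if this holds for every outcome of its coins. It is *monotone in expectation* if the inequality holds between the expected values.

### Building submodular functions

Call a continuous function on $\mathbb R_+^N$ *diminishing* if its right partial derivatives are nonnegative and nonincreasing in every variable. Applying such a function to scaled counts $|X\cap E_1|,\dots,|X\cap E_N|$ of disjoint sets gives a nondecreasing submodular function. Taking the minimum with a constant preserves this property. If all $g_j,g'_j$ are nonnegative, nonincreasing, convex, and Lipschitz, then $1-\sum_j g_j(z)g'_j(y)$ is diminishing.

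**Lemma 2.** *Let $\Psi(z,y)$ be diminishing, with $\partial_z\Psi(0,y)\le\partial_y\Psi(0,y)$ for all $y$. For $A\subseteq E$ and $K,\eta>0$, put $s=|X|/K$ and $z=(|X\cap A|/K-\eta)_+$. Then $X\mapsto\Psi(z,s-z)$ is nondecreasing and submodular.*

*Proof.* Write the function in terms of $x=|X\cap A|/K$ and $v=|X\setminus A|/K$. Both $z$ and $s-z=v+\min\{x,\eta\}$ are nondecreasing in $(x,v)$, so the derivative in $v$ is nonincreasing. The derivative in $x$ is $\partial_y\Psi(0,v+x)$ for $x<\eta$ and $\partial_z\Psi(x-\eta,v+\eta)$ for $x\ge\eta$. Each expression is nonincreasing, and the hypothesis excludes an upward jump at $x=\eta$. ∎

**Lemma 3.** *Let $F_0$, $F_1$, and $h$ be nondecreasing and submodular. Suppose that $0\le h\le1$ and that $M=F_1-F_0$ is nonnegative and nonincreasing. Then $(1-h)F_0+hF_1$ is nondecreasing and submodular.*

*Proof.* The marginal value of $e$ at $X$ is
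$$\big[(1-h(X))F_0(e\mid X)+h(X)F_1(e\mid X)\big]+h(e\mid X)\,M(X\cup\{e\}).$$
Since $0\le F_1(e\mid X)\le F_0(e\mid X)$ and $h$ is nondecreasing, the bracket is nonnegative and nonincreasing in $X$. So are both factors of the last term. ∎

## Algorithm

We first record what precomputation achieves. The argument is a routine net construction, included to show that Theorem 5 is tight. We discard objectives that are identically zero.

> **Algorithm 1** Fixed-family method
>
> **Input:** $f_1,\dots,f_d$, $r$, $\boldsymbol a$, and $\epsilon\in(0,1)$.
>
> 1. $\mathcal S\leftarrow\{G(\boldsymbol e_1),\dots,G(\boldsymbol e_d)\}$.
> 2. Let $\boldsymbol p$ maximize $\sum_i\ln p(i)$ over $\mathrm{conv}\{\boldsymbol f(X):X\in\mathcal S\}$.
> 3. Let $X=G(1/p(1),\dots,1/p(d))$. If $\sum_i f_i(X)/p(i)>2d$, add $X$ to $\mathcal S$ and go to Line 2.
> 4. For each $\boldsymbol v\in\mathbb Z_+^d$ with $\|\boldsymbol v\|_1\le K:=\lceil4d/\epsilon\rceil$, add $G(v(1)/p(1),\dots,v(d)/p(d))$ to $\mathcal S$.
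> 5. **return** a maximizer of $f_{\boldsymbol a}$ over $\mathcal S$.

**Theorem 4.** *Algorithm 1 is monotone, has ratio $1-1/e-\epsilon$, and runs the greedy algorithm $(O(1/\epsilon))^d$ times.*

*Proof.* The family $\mathcal S$ does not depend on $\boldsymbol a$. If $X$ and $X'$ are the outputs for $\boldsymbol a$ and $\boldsymbol a+t\boldsymbol e_i$, adding their optimality inequalities gives $tf_i(X')\ge tf_i(X)$.

Suppose that $\sigma=\sum_i f_i(X)/p(i)>2d$ in Line 3. Move $\boldsymbol p$ a fraction $\tau=1/(4\sigma)$ of the way to $\boldsymbol f(X)$. Since $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$, this increases $\sum_i\ln p(i)$ by at least
$$\tau(\sigma-d)-\tau^2(\sigma^2+d)\ge 3/64.$$
After Line 1, that sum is within $d\ln(2d)$ of its largest possible value. Hence Line 3 runs $O(d\log 2d)$ times. Line 4 uses $\binom{K+d}{d}=(O(1/\epsilon))^d$ greedy runs.

For the ratio, rescale the objectives so that the final $\boldsymbol p$ is $\boldsymbol 1$, and rescale $\boldsymbol a$ so that $\|\boldsymbol a\|_1=K$. Then $\mathrm{OPT}(\boldsymbol a)\ge K$ and $\mathrm{OPT}(\boldsymbol 1)\le4d$. For $\boldsymbol v=\lfloor\boldsymbol a\rfloor$, we get $\mathrm{OPT}(\boldsymbol v)\ge\mathrm{OPT}(\boldsymbol a)-4d\ge(1-\epsilon)\mathrm{OPT}(\boldsymbol a)$. Thus $G(\boldsymbol v)\in\mathcal S$ has the required value. ∎

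## Lower Bound

Our main result is the following.

**Theorem 5.** *For every sufficiently large $d$, any universally monotone rule with ratio $0.63$ makes $2^{\Omega(d)}$ queries on some input with $d$ objectives, $n=O(d^2)$, and $\boldsymbol a\in\{0,1\}^d$.*

The idea is as follows. Each objective prefers its own cell of the ground set, and a secret collection of cells is marked. When only the marked objectives have positive weight, an accurate rule must take many elements from marked cells. Such sets form a common upper level set of all unmarked objectives. We then raise the unmarked weights one at a time, and monotonicity keeps the output in this level set. At the end all weights are equal and carry no information about the marking, yet the output must still reveal it.

### Construction

Fix the constants $\eta=10^{-5}$ and $R=14$, integers $q,L\ge2R/\eta$, and positive integers $m,k$. The ground set consists of disjoint *cells* $E_c=\{c\}\times[k]\times[L]$ for $c\in[m]\times[q]$. There is one objective per cell, so $d=mq$. We set $r=mk$.

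An instance is specified by two secrets $u\in[q]^m$ and $w\in[L]^k$. The cells $(j,u_j)$ for $j\in[m]$ are *marked*, and $U$ is their union. Let $W$ consist of the elements $(c,\ell,w_\ell)$ over all cells $c$ and all $\ell\in[k]$. The set $O=U\cap W$ has size $r$.

For $X\subseteq E$, define $s=|X|/r$, $t_c=|X\cap E_c|/k$, and
$$z=\Big(\frac{|X\cap U|}{r}-\eta\Big)_+,\quad z_O=\Big(\frac{|X\cap O|}{r}-\eta\Big)_+,\quad z_c=\Big(\frac{|X\cap W\cap E_c|}{k}-\eta\Big)_+.$$
Let
$$h_c(X)=\min\{1-\eta,\ 1-(1-z_c)_+e^{z_c-t_c}\}.$$
The objectives are $f_c=\min\{1-\eta,\ 1-D_c\}$, where for marked $c$,
$$D_c=0.96\,(1-z_O)_+\,e^{z_O-s}+0.04\,(1-h_c)\Big(1-\frac s3\Big)_+,\tag{1}$$
and for unmarked $c$,
$$D_c=0.96\,(1-0.82z)_+\,e^{z-s}+0.04\,(1-h_c)\,(1-2.5z)_+\Big(1-\frac{s-z}3\Big)_+.\tag{2}$$

**Lemma 6.** *Every $f_c$ is nondecreasing and submodular, and $f_c(\emptyset)=0$.*

*Proof.* Clearly $D_c(\emptyset)=1$. Lemma 2 applies to $1-(1-z)_+e^{-y}$, so $h_c$ is nondecreasing and submodular.

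Write $1-D_c=(1-h_c)F_0+h_cF_1$, where $F_0$ and $F_1$ are obtained by substituting $0$ and $1$ for $h_c$. The difference $F_1-F_0$ is nonnegative and nonincreasing, because $s$, $z$, and $s-z$ are nondecreasing in $X$. By Lemma 3, it remains to check $F_0$ and $F_1$.

For marked $c$, Lemma 2 handles $F_1$, and $F_0-F_1$ is a nondecreasing concave function of $|X|$.

For unmarked $c$, we apply Lemma 2 to the diminishing functions
$$\Psi_1=1-0.96(1-0.82z)_+e^{-y},\qquad \Psi_0=\Psi_1-0.04(1-2.5z)_+(1-y/3)_+.$$
At $z=0$ we have $\partial_y\Psi_1-\partial_z\Psi_1=0.1728e^{-y}$, and the same holds for $\Psi_0$ when $y\ge3$. For $y<3$,
$$\partial_y\Psi_0(0,y)-\partial_z\Psi_0(0,y)=0.1728e^{-y}-\frac{2.6-y}{30}.$$
This is positive because $e^y(2.6-y)\le e^{1.6}<5$. ∎

We say that $X$ *exposes $u$* if $s<R$ and $z>0$. It *exposes $w$* if $s<R$ and $z_O>0$, or if some cell has $t_c<R$ and $z_c>0$.

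Large sets carry no information. If $t_c\ge R$, then $h_c=1-\eta$. If $s\ge R$, then the second terms of (1) and (2) vanish and the first terms are at most $e^{2-R}<\eta$, so $f_c=1-\eta$. We obtain two facts.

- **(A)** If $X$ does not expose $w$, then $\boldsymbol f(X)$ is obtained by setting $z_O$ and all $z_c$ to zero. The resulting formulas do not involve $w$.
- **(B)** If $X$ does not expose $u$, then $\boldsymbol f(X)$ is obtained by setting $z=z_O=0$. Then (1) and (2) coincide, so the resulting formulas do not involve $u$.

### Analysis for value oracles

Put $\gamma(z)=(1-0.82z)e^z$. Call a feasible set *high* if $\gamma(z)e^{-s}<1/e$. The high sets form the common upper level set.

**Lemma 7.** *Let $X$ be feasible and $c$ unmarked. Then $X$ is high if and only if $f_c(X)>1-0.96/e$. Moreover, every high set exposes $u$.*

*Proof.* The function $\gamma$ is log-concave on $[0,1]$, with $\gamma(0)=1$ and $\gamma(0.4)>1$. Hence $\gamma\ge1$ on $[0,0.4]$. Since $s\le1$, a high set has $z>0.4$, and therefore exposes $u$. On such a set the second term of (2) vanishes, so $f_c(X)>1-0.96/e$. The converse follows from $f_c(X)\le1-0.96\gamma(z)e^{-s}$. ∎

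Let $\boldsymbol a^u\in\{0,1\}^d$ be the indicator vector of the marked cells.

**Lemma 8.** *If a feasible set $X$ is not high and does not expose $w$, then $f_{\boldsymbol a^u}(X)\le0.6295\,\mathrm{OPT}(\boldsymbol a^u)$.*

*Proof.* At the set $O$, every marked cell has $z_O=z_c=1-\eta$ and $s=t_c=1$, so $D_c\le\eta$. Thus $\mathrm{OPT}(\boldsymbol a^u)=m(1-\eta)$.

At $X$, fact (A) gives $1-h_c\ge e^{-t_c}$. The average of $t_c$ over marked cells is $|X\cap U|/r\le z+\eta$. By Jensen's inequality and $s\le1$,
$$1-\frac{f_{\boldsymbol a^u}(X)}m\ \ge\ 0.96e^{-s}+\frac2{75}e^{-z}-\eta.\tag{3}$$
If $z\le0.42$, the first two terms on the right sum to at least
$$\frac{0.96}e+\frac2{75}e^{-0.42}>0.37068.$$
Now let $z\ge0.42$. Since $X$ is not high, they sum to at least
$$B(z)=\frac{0.96}{e\,\gamma(z)}+\frac2{75}e^{-z}.$$
On $[0.42,1]$ we have $\gamma(z)\le\gamma(0.42)<1$. Hence $B(0.42)>0.37068$, and
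$$B'(z)=\frac{0.96}{e\,\gamma(z)}\Big(\frac{0.82}{1-0.82z}-1\Big)-\frac2{75}e^{-z}\ \ge\ \frac{0.96}{4e}-\frac2{75}>0.$$
In both cases the right side of (3) exceeds $0.3706$. Finally, $0.6294/(1-\eta)<0.6295$. ∎

The next lemma holds regardless of the computational power of the rule.

**Lemma 9.** *If $\mathcal A$ is universally monotone and has ratio $0.63$, then for all $u$ and $w$,*
$$\Pr[\mathcal A(\boldsymbol a^u)\text{ exposes }w]+\Pr[\mathcal A(\boldsymbol 1)\text{ exposes }u]\ \ge\ \frac1{2000}.$$

*Proof.* By Lemma 8, with probability at least $0.63-0.6295$, the set $\mathcal A(\boldsymbol a^u)$ is high or exposes $w$.

Fix coins for which it is high. Change the unmarked weights from $0$ to $1$, one at a time. Suppose that the output is high just before the weight of $c$ is raised. By Lemma 7, its $f_c$-value exceeds $1-0.96/e$. By monotonicity, so does the $f_c$-value of the next output, which is therefore high as well. By induction $\mathcal A(\boldsymbol 1)$ is high, and so it exposes $u$. ∎

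*Proof of Theorem 5.* Take $q=L=2R/\eta$ and $k=m=\lfloor d/q\rfloor$, adding zero objectives if necessary. Then $n=qLm^2=O(d^2)$. Choose $u$ and $w$ uniformly and independently.

Consider a fixed set $X$. If $s<R$, then $|X\cap U|/r$ is an average of $m$ independent variables in $[0,L]$, with mean $s/q\le\eta/2$. By Hoeffding's inequality, $X$ exposes $u$ with probability at most $\exp(-\eta^2m/(2L^2))$.

For fixed $u$, each of $|X\cap O|/r$ and $|X\cap W\cap E_c|/k$ is an average of $k$ independent variables in $[0,1]$, one for each $w_\ell$. Their means are at most $s/L$ and $t_c/L$, respectively. Hence $X$ exposes $w$ with probability at most $(d+1)\exp(-\eta^2k/2)$. Both probabilities are $2^{-\Omega(d)}$.

Suppose that $\mathcal A$ makes at most $Q$ queries, and fix its coins. Run it on $\boldsymbol 1$, answering queries with $z$, $z_O$, and all $z_c$ set to zero. Its queries and output are at most $Q+1$ sets, independent of $(u,w)$. By (A) and (B), the true run is identical unless one of these sets exposes a secret. Thus $\mathcal A(\boldsymbol 1)$ exposes $u$ with probability at most $(Q+1)2^{-\Omega(d)}$.

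Next, condition on $u$ and run $\mathcal A$ on $\boldsymbol a^u$, answering with the formulas of (A). The same argument shows that $\mathcal A(\boldsymbol a^u)$ exposes $w$ with probability at most $(Q+1)2^{-\Omega(d)}$. Lemma 9 now gives $Q=2^{\Omega(d)}$. ∎

### Analysis for succinct objectives

An objective is *succinct* if it comes with a polynomial-size description from which its values can be computed, to any precision, in polynomial time. The rule may read this description.

**Theorem 10.** *Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time universally monotone rule has ratio $0.63$ on succinct objectives.*

We use the following result of Guruswami and Sudan (1999). Given $N$ distinct points of $\mathbb F_p^2$, one can list all polynomials of degree less than $\nu$ that pass through more than $\sqrt{\nu N}$ of them, in time polynomial in $N$ and $p$.

*Proof.* Let $\varphi$ and $\psi$ be Boolean formulas on $\nu$ variables, each with exactly one satisfying assignment, called its *witness*. Choose primes of size $\mathrm{poly}(\nu)$ with
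$$k=L>\nu R/\eta^2,\qquad m=q>8\nu RL^2/\eta^3.$$
Read each witness as the coefficient vector of a polynomial. Let $u$ be the value table over $\mathbb F_m$ of the polynomial of $\varphi$. Let $w$ be the value table over $\mathbb F_k$ of the polynomial of $\psi$. Denote the resulting instance by $I(\varphi,\psi)$.

We claim that a set exposing a secret yields the corresponding witness in polynomial time. Candidates can be checked against the formula, so a short list suffices.

Suppose that $X$ exposes $u$. At most $2Rm/\eta$ cells have $t_c\ge\eta/2$. The marked cells satisfy $\sum_c t_c>\eta m$ and $t_c\le L$, so more than $\eta m/(2L)$ of them have $t_c\ge\eta/2$. Since $\eta m/(2L)>\sqrt{2\nu Rm/\eta}$, list decoding these cells as points of $\mathbb F_m^2$ finds $u$.

Suppose that $X$ exposes $w$, and put $o_c=|X\cap W\cap E_c|/k$. Then some cell has $o_c>\eta\sqrt{t_c/R}$. This is immediate if $t_c<R$ and $z_c>0$. Otherwise, the averages of $o_c$ and $t_c$ over marked cells are above $\eta$ and below $R$, respectively. Hence some marked cell has
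$$o_c>\frac\eta2+\frac{\eta t_c}{2R}\ge\eta\sqrt{t_c/R}.$$
For this cell, $o_ck>\sqrt{\nu t_ck}$. Thus list decoding $X\cap E_c$ for every $c$ finds $w$. This proves the claim.

It follows that $(\varphi,\psi)$ is a succinct description of $I(\varphi,\psi)$. To evaluate $\boldsymbol f(X)$, run both decoders, use each secret that is found, and apply (A) or (B) for each secret that is not.

Now suppose that a rule $\mathcal A$ as in the theorem exists. Given $\varphi$, its witness, and $\psi$, we can run $\mathcal A$ on $I(\varphi,\psi)$ with weights $\boldsymbol a^u$, run it on $I(\psi,\varphi)$ with weights $\boldsymbol 1$, and decode both outputs. Say that $\varphi$ *helps* $\psi$ if this finds the witness of $\psi$ with probability at least $1/4000$. By Lemma 9 applied to $I(\varphi,\psi)$, either $\varphi$ helps $\psi$ or $\psi$ helps $\varphi$.

Therefore every finite collection of such formulas has a member that helps at least half of the collection. By repeated halving, polynomially many formulas suffice to help all uniquely satisfiable formulas of a given length. Supply these formulas and their witnesses as advice. We obtain polynomial-size randomized circuits that solve all uniquely satisfiable formulas.

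SAT has a randomized polynomial-time reduction to this problem (Valiant and Vazirani 1986). Amplifying the success probability and fixing the coins gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

### Analysis for monotonicity in expectation

The induction in Lemma 9 fails for expected values, because gains on some outputs can offset losses on others. We instead make the unmarked objectives so similar that the accumulated loss is small.

**Theorem 11.** *For every sufficiently large $d$, any rule that is monotone in expectation and has ratio $1-1/e-10^{-4}/d$ makes $2^{\Omega(d/\log d)}$ queries on some input with $d$ objectives and $n=\mathrm{poly}(d)$.*

*Proof.* We keep the cells, the secrets, and the definitions of $r$, $s$, $t_c$, and $z_O$, with new parameters
$$b=\frac1{100d},\quad\eta=\frac b{100},\quad R=\ln\frac1\eta,\quad q=\lceil8R\rceil,\quad m=\Big\lfloor\frac dq\Big\rfloor,\quad L=\Big\lceil\frac{2R}\eta\Big\rceil,\quad k=\Big\lceil\frac{2d}{\eta^2}\Big\rceil.$$
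Let $x$ be the average of $\min\{t_c,1\}$ over marked cells, and redefine $z=(x-1/4)_+$. Put
$$P_O=\min\{1-\eta,\,1-(1-z_O)e^{z_O-s}\},\qquad P_U=\min\{1-\eta,\,1-(1-z)e^{z-s}\}.$$
Define $f_c=(1-b)P_O+b\min\{t_c,1\}$ for marked $c$, and $f_c=(1-b)P_U+b\min\{t_c,1\}$ for unmarked $c$. Any remaining objectives are zero.

These functions are nondecreasing and submodular. Lemma 2 covers $P_O$. For $P_U$, note that $z$ and $y=s-z$ are nondecreasing in every $t_c$. The right derivative of $1-(1-z)e^{-y}$ in $t_c$ is $e^{-y}/m$ if $c$ is marked and $t_c<1$, and $(1-z)e^{-y}/m$ otherwise. Hence this function is diminishing.

If $s\ge R$, then $P_O=P_U=1-\eta$. For a fixed set with $s<R$, Hoeffding's inequality gives $\Pr_w[z_O>0]\le e^{-d}$ for every $u$. It also gives $\Pr_u[z>0]\le e^{-m/32}$, since $\mathbf E[x]\le s/q\le1/8$.

Suppose that the rule makes at most $e^{m/64}$ queries. All expectations below are over $u$, $w$, and the coins. The simulation in the proof of Theorem 5 shows that $z_O=0$ at $\mathcal A(\boldsymbol a^u)$ with probability at least $1-\eta$. It also shows that $z=0$ at $\mathcal A(\boldsymbol 1)$ with probability $1-o(1)$, so
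$$\mathbf E[P_U(\mathcal A(\boldsymbol 1))]\le1-1/e+o(1).\tag{4}$$

Consider the output at $\boldsymbol a^u$. The set $O$ shows that $\mathrm{OPT}(\boldsymbol a^u)\ge m(1-\eta)$. The assumed ratio therefore gives
$$\mathbf E[(1-b)(1-e^{-s})+bx]\ge1-1/e-3\eta,$$
or equivalently,
$$(1-b)\,\mathbf E[e^{-s}-1/e]+b\,(1-1/e-\mathbf E[x])\le0.03b.$$
As $s,x\le1$, we obtain $\mathbf E[x]\ge0.6$ and $\mathbf E[e^{-s}-1/e]\le b$. In particular, $\mathbf E[z]\ge0.35$. The truncation in $P_U$ is inactive on feasible sets, and $(1-z)e^z\le1-z^2/2$. Hence
$$\mathbf E[P_U(\mathcal A(\boldsymbol a^u))]\ge1-\frac1e+\frac{0.35^2}{2e}-b\ge1-\frac1e+0.022-b.$$

Now raise the unmarked weights one at a time. By monotonicity in expectation, each step lowers the expected value of $P_U$ by at most $b/(1-b)$. The total loss is at most $db/(1-b)<0.011$. Thus $\mathbf E[P_U(\mathcal A(\boldsymbol 1))]\ge1-1/e+0.01$ for large $d$, contradicting (4). ∎

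## Conclusions

Weight monotonicity changes the approximability of multi-objective submodular maximization. For ratios in $[0.63,\,1-1/e)$, it raises the query complexity from polynomial to exponential in $d$, and choosing from a precomputed regret-minimizing family is essentially optimal. Equivalently, truthfulness has a computational cost even when every agent's only private information is one bit.

The constant gap proved here is small, and we have not determined the best ratio of a polynomial-time monotone rule. For monotonicity in expectation, our gap shrinks with $d$, and a constant gap remains open. Our proofs also use the fact that all agents receive the same solution, so they do not settle settings such as auctions, where an agent can be excluded.

## References

Archer, A., and Tardos, É. 2001. Truthful mechanisms for one-parameter agents. In *FOCS*.

Babaioff, M.; Dobzinski, S.; and Ron, S. 2023. On the computational complexity of mechanism design in single-crossing settings. In *EC*.

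Briest, P.; Krysta, P.; and Vöcking, B. 2005. Approximation techniques for utilitarian mechanism design. In *STOC*.

Chawla, S.; Immorlica, N.; and Lucier, B. 2012. On the limits of black-box reductions in mechanism design. In *STOC*.

Dobzinski, S. 2011. An impossibility result for truthful combinatorial auctions with submodular valuations. In *STOC*.

Dobzinski, S., and Vondrák, J. 2012. From query complexity to computational complexity. In *STOC*.

Dughmi, S., and Vondrák, J. 2011. Limitations of randomized mechanisms for combinatorial auctions. In *FOCS*. arXiv:1109.1055.

Feng, C., and Qian, C. 2021. Multi-objective submodular maximization by regret ratio minimization with theoretical guarantee. In *AAAI*.

Goel, G.; Karande, C.; and Wang, L. 2010. Single-parameter combinatorial auctions with partially public valuations. In *SAGT*.

Guruswami, V., and Sudan, M. 1999. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory* 45(6):1757–1767.

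Huang, Z.; Wang, L.; and Zhou, Y. 2011. Black-box reductions in mechanism design. In *APPROX*.

Ko, K.-I. 1983. On self-reducibility and weak P-selectivity. *Journal of Computer and System Sciences* 26(2):209–221.

Lehmann, D.; O'Callaghan, L. I.; and Shoham, Y. 2002. Truth revelation in approximately efficient combinatorial auctions. *Journal of the ACM* 49(5):577–602.

Myerson, R. B. 1981. Optimal auction design. *Mathematics of Operations Research* 6(1):58–73.

Nemhauser, G. L., and Wolsey, L. A. 1978. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research* 3(3):177–188.

Nemhauser, G. L.; Wolsey, L. A.; and Fisher, M. L. 1978. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14:265–294.

Papadimitriou, C.; Schapira, M.; and Singer, Y. 2008. On the hardness of being truthful. In *FOCS*.

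Roughgarden, T. 2013. CS364A: Algorithmic game theory, Lecture 4. Lecture notes, Stanford University.

Soma, T., and Yoshida, Y. 2017. Regret ratio minimization in multi-objective submodular function maximization. In *AAAI*.

Valiant, L. G., and Vazirani, V. V. 1986. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47:85–93.

Vondrák, J. 2013. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing* 42(1):265–304.

Wang, Y.; Zheng, J.; and Meng, F. 2023. Improved algorithm for regret ratio minimization in multi-objective submodular maximization. In *AAAI*.
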